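# Bases-exchange walks without cutoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct matroids of rank $r$ for which the bases-exchange walk, with uniform stationary distribution, has a worst-case mixing window of order $r\log r$. These walks have no cutoff, although their modified log-Sobolev constant is at least $1/r$. When external fields are allowed, we determine all possible limits of the worst-case distance to stationarity on time scales much longer than $r$: they are exactly the non-increasing submultiplicative functions.

## 1. Introduction

Let $\mathcal M$ be a matroid of rank $r$ on a ground set $E$. An *external field* $\lambda:E\to\mathbb R_{>0}$ defines a distribution over its bases,
$$\pi(B)\propto\prod_{e\in B}\lambda_e ,$$
which is uniform when $\lambda\equiv1$. Every such distribution is strongly log-concave (Anari et al., 2019; Brändén and Huh, 2020). One step of the *bases-exchange walk* $P$ deletes a uniformly random element of the current basis, and completes the remaining set to a basis chosen with probability proportional to $\pi$. Write
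$$d(t):=\max_B\big\|P^{\lfloor t\rfloor}(B,\cdot)-\pi\big\|_{\rm TV},\qquad t_{\rm mix}(\varepsilon):=\min\{t: d(t)\le\varepsilon\}.$$

Cryan, Guo and Mousa (2021) proved that the modified log-Sobolev constant of $P$ is at least $1/r$, and deduced that
$$t_{\rm mix}(\varepsilon)\le r\log\log\frac1{\pi_{\min}}+r\log\frac1{2\varepsilon^2}.\tag{1}$$
Anari et al. (2021) later obtained the bound $O(r\log(r/\varepsilon))$, which does not involve $\pi_{\min}$.

The accuracy $\varepsilon$ enters (1) only through a term of order $r$. For the lazy walk on the hypercube, the standard example in which (1) has the correct order, the *window* $t_{\rm mix}(\varepsilon)-t_{\rm mix}(1-\varepsilon)$ is indeed $O_\varepsilon(r)$. One may hope to strengthen (1) to a bound on the window for all matroids. Even a bound of $o(r\log r)$ would imply *cutoff*, namely $t_{\rm mix}(\varepsilon)/t_{\rm mix}(1-\varepsilon)\to1$, whenever the mixing time has order $r\log r$. We show that no such bound holds.

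Let $F:(0,\infty)\to[0,1]$ be non-increasing and right-continuous. A sequence of walks, indexed by $\nu$, has *profile $F$ at times $t_\nu$* if $d_\nu(st_\nu)\to F(s)$ at every continuity point $s$ of $F$.

**Theorem 1.** *Let $1<\alpha<2$, and let $F$ be non-increasing and right-continuous, with $F=1$ on $(0,1)$ and $F=0$ on $[\alpha,\infty)$. There are matroids of ranks $r_\nu\to\infty$, with $r_\nu^{O(1)}$ elements, whose bases-exchange walks for the uniform distribution have profile $F$ at times $t_\nu=\Theta(r_\nu\log r_\nu)$. The implied constants depend only on $\alpha$.*

Taking $F=1/2$ on $[1,\alpha)$ gives the following.

**Corollary 2.** *For every $\alpha\in(1,2)$ there is a sequence of matroids of ranks $r\to\infty$ such that, for the uniform distribution and every fixed $\varepsilon\in(0,1/2)$,*
$$\frac{t_{\rm mix}(\varepsilon)}{t_{\rm mix}(1-\varepsilon)}\to\alpha,\qquad t_{\rm mix}(\varepsilon)-t_{\rm mix}(1-\varepsilon)=\Theta(r\log r).$$

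Thus the window can be a constant fraction of the whole right-hand side of (1). With external fields we obtain a complete description. The profiles that occur with $t_\nu/r_\nu\to\infty$ are exactly those satisfying $F(s+u)\le F(s)F(u)$. See Section 3 and Theorem 5.

Our construction exploits positive correlation. In the matroid $S_8$ of Seymour and Welsh (1975), the presence of one element multiplies the odds of another by $9/8$. Conditioning on a single element can at most double the probability of another (Huh et al., 2022). By composing copies of $S_8$, however, we let a group of elements multiply the odds by a polynomial factor. One group of unlikely elements can then bring a second group into the basis, or keep it out. We arrange a race between two groups, whose outcome decides whether a further group is brought in and has to be removed again. The main difficulty is to ensure that no starting basis can force the outcome of the race without also shortening the run.

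The spectral gap of $P$ is at least $1/r$. Our examples therefore satisfy the *product condition*, which says that the gap times the mixing time diverges. Salez (2025) proved that this condition implies cutoff for Langevin diffusions with log-concave stationary distributions. Corollary 2 shows that the matroid analogue of his theorem is false. Pedrotti and Salez (2026) obtain cutoff from a local version of the condition. Chen and Peres (2026) prove cutoff for a different exchange walk on the bases of the Catalan matroid.

For general reversible chains, examples of Aldous and Pak show that the product condition is not sufficient (see Levin and Peres, 2017, Chapter 18). The idea of a random choice between a short and a long route to equilibrium is due to Aldous. Lacoin (2015) gave an example among product chains. Hermon and Peres (2018, Remark 5.1) noted the submultiplicativity constraint and gave graphs with essentially geometric convergence. Teyssier (2025) realised arbitrary cutoff profiles by suitably designed chains. In our setting the transitions cannot be designed directly, since the matroid and the field determine them.

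It remains open whether Theorem 5 holds without external fields. We also do not know whether cutoff can fail for spanning trees when $t_{\rm mix}/r\to\infty$, as positive correlation is not available there.

Section 2 contains background, and Section 3 states the classification. In Section 4 we build weighted matroids that encode a birth and death process. In Section 5 we show that a bases-exchange walk simulates this process. In Section 6 we analyse the process and prove both theorems.

## 2. Preliminaries

### 2.1. Markov chains

The *continuous-time walk* has generator $r(P-I)$, so each element of the basis is deleted at rate $1$. Let $\hat d(t)$ be its worst-case total variation distance from $\pi$ at time $t$. We use the following known facts.

**Proposition 3.** *For any matroid of rank $r\ge1$ with an external field, $P$ is reversible, and its eigenvalues on mean-zero functions lie in $[0,1-1/r]$ (Anari et al., 2019). Its modified log-Sobolev constant is at least $1/r$ (Cryan, Guo and Mousa, 2021). Hence, by Pinsker's inequality,*
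$$\hat d(t)\le e^{-t/2}\sqrt{\log(1/\pi_{\min})}.\tag{2}$$

The next lemma is of a standard kind. The use of a maximal function in its proof follows Basu et al. (2017).

**Lemma 4.** *For bases-exchange walks with external fields, the following hold.*

1. *For integers $j,k\ge0$, we have $d(j+k)\le d(j)d(k)+e^{-j/r}$.*
2. *For fixed $\varepsilon\in(0,1)$ and $t\to\infty$, uniformly over matroids and fields,*
$$\hat d((1+\varepsilon)t)-o(1)\le d(rt)\le\hat d((1-\varepsilon)t)+o(1).$$

*Proof.* For the first part, write $P^k(B,\cdot)-\pi=u(\xi_+-\xi_-)$, where $\xi_\pm$ are distributions, $u\le d(k)$ and $u\xi_-\le\pi$. Then $u\|\xi_+P^j-\pi\|_{\rm TV}\le d(k)d(j)$. The density of $u\xi_-$ lies in $[0,1]$, so the spectral gap gives $u\|\xi_-P^j-\pi\|_{\rm TV}\le e^{-j/r}$.

The lower bound in the second part holds because the continuous-time walk makes at least $rt$ steps by time $(1+\varepsilon)t$ with probability $1-o(1)$.

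For the upper bound, let $N$ be Poisson with mean $(1-\varepsilon)rt$, and put $k=\lfloor rt\rfloor$ and $j=\lceil\varepsilon rt/2\rceil$. Then $\Pr(N>k-j)=o(1)$. So there are measures $0\le\xi_i\le\Pr(N=i)P^i(B,\cdot)$, for $i\le k-j$, whose sum is at most $\pi$ and has mass at least $1-\hat d((1-\varepsilon)t)-o(1)$. For $f=\mathbf 1_A-\pi(A)$ it follows that
$$P^kf(B)\le\hat d((1-\varepsilon)t)+o(1)+\mathbb E_\pi\sup_{l\ge j}|P^lf|.$$
The supremum is at most $\sum_{l\ge j}|P^l(I-P)f|$. For $l\ge r$, the $l$-th term has $L_2(\pi)$ norm at most $(1-1/r)^l/r$. Hence the last expectation is at most $(1-1/r)^j=o(1)$. $\square$

### 2.2. Matroids

Besides direct sums and parallel extensions, we use three standard operations (Oxley, 2011).

- **Series extension.** An element $e$ is replaced by a class of $L$ elements. A basis that contained $e$ now contains the whole class. A basis that avoided $e$ now contains all of the class except one arbitrary element, its *hole*.
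- **2-sum.** Let $\mathcal M_1,\mathcal M_2$ share exactly one element $e$, which is neither a loop nor a coloop in either. The bases of their 2-sum are the sets $(B_1\cup B_2)\setminus\{e\}$, where $B_i$ is a basis of $\mathcal M_i$ and exactly one of $B_1,B_2$ contains $e$.
- **Induction.** Take a bipartite graph between a set $E$ and the ground set of a matroid $\mathcal M_0$. The subsets of $E$ that can be matched onto independent sets of $\mathcal M_0$ are the independent sets of a matroid on $E$.

When elements carry weights, the weight of a set is the product of the weights of its elements. The weight of a family of sets is the sum of the weights of its members.

## 3. Main results

Theorem 1 concerns the uniform distribution and profiles whose decay takes place within $[1,\alpha]$. Our second result allows fields and covers all profiles.

**Theorem 5.** *Let $F:(0,\infty)\to[0,1]$ be non-increasing and right-continuous. The following are equivalent.*

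1. *There are matroids of ranks $r_\nu$, with external fields, whose bases-exchange walks have profile $F$ at times $t_\nu$ with $t_\nu/r_\nu\to\infty$.*
2. *$F(s+u)\le F(s)F(u)$ for all $s,u>0$.*

The first statement implies the second by Lemma 4. Indeed, for continuity points $s'>s$, $u'>u$ and $v>s'+u'$, the lemma gives $F(v)\le F(s')F(u')\le F(s)F(u)$, and we let $v\downarrow s+u$. The converse, together with Theorem 1, is proved in Section 6.

For example, $F(s)=e^{-s}$ occurs. The limit of $t_{\rm mix}(\varepsilon)/t_{\rm mix}(1-\varepsilon)$ is then unbounded as $\varepsilon\to0$, so with fields even pre-cutoff can fail. Theorem 5 also shows that Theorem 1 cannot hold for any $\alpha>2$, because $F(1)=1/2$ forces $F(2)\le1/4$.

## 4. Networks of counters

### 4.1. Relays

We first amplify the positive correlation in $S_8$. The calculation is the usual substitution of effective conductances across 2-sums (see, e.g., Choe and Wagner, 2006).

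**Lemma 6.** *For every $h\ge0$ there is a matroid $R_h$ with at most $2\cdot6^h$ elements, divided into internal elements, a set $\mathrm{In}$ of inputs, and one output $o$, with the following properties. The internal elements span $R_h$, and the set $\mathrm{In}\cup\{o\}$ of ports is independent. Give each internal element weight $\omega>0$. For a set $U$ of ports, let $z(U)$ be the total weight of the sets $I$ of internal elements such that $I\cup U$ is a basis. Then*
$$\frac{z(\{o\})}{z(\emptyset)}=\frac{(4/3)^h}{\omega},\qquad \frac{z(\mathrm{In}\cup\{o\})}{z(\mathrm{In})}=\frac{(3/2)^h}{\omega}.$$

*Proof.* Let $R_0$ consist of the output and one internal element, parallel to each other.

Let $u_1,u_2,u_3,t$ be a basis of $\mathbb F_2^4$. The matroid $S_8$ consists of $t$, the vector $s=u_1+u_2+u_3$, and the three pairs $\{u_i,u_i+t\}$. Working modulo $t$, we find $12$ bases containing both $t$ and $s$, and $8$ containing $t$ but not $s$. There are $16$ bases containing $s$ but not $t$, of which four meet all three pairs and twelve contain a whole pair. There are $12$ bases containing neither, each with exactly one whole pair.

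To obtain $R_{h+1}$, attach a copy of $R_h$ by a 2-sum, along its output, to each of the six paired elements of $S_8$. For $h=0$ this only relabels them. The new output is $s$. The new inputs are $t$ and the inputs of the six copies.

Suppose that we take either none or all of the inputs. Let $A$ and $D$ be the corresponding values of $z$ in $R_h$, without and with the output. With no inputs, the two values in $R_{h+1}$ are $12A^4D^2$ and $16A^3D^3$. With all inputs, they are $8A^3D^3$ and $12A^2D^4$. So the ratio $D/A$ is multiplied by $4/3$ or by $3/2$, respectively. All these values are positive. This gives the claims on spanning and independence, and shows that the output is neither a loop nor a coloop. $\square$

### 4.2. The weighted matroid

A *network* has *counters* $1,\dots,C$ and an integer parameter $b\ge1000$. Each counter $c$ has

- an *activator* $a(c)\in\{0,\dots,c-1\}$, where $0$ means that there is none;
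- a set of *inhibitors*, contained in $\{1,\dots,c-1\}$;
- a positive integer *rate* $\kappa_c$.

These data stay fixed as an integer $n$ tends to infinity, and all estimates below are for large $n$. Put
$$m_c=n^{b^{C-c}},\qquad N_c=m_c^{\,b},\qquad w_1=1,\qquad w_{c+1}=w_cN_c^5 .$$
Thus $N_{c+1}=m_c$. Each counter also has an integer *threshold* $\theta_c=\theta_c(n)\in[0,m_c^{750}]$. Let $h_c$ be the least even integer such that $g_c:=(9/8)^{h_c/2}\ge N_c^{10}$.

Let $\mathcal M_0$ be the direct sum, over all $c$, of the following matroids:

- $\theta_c$ *buffers of $c$*, which are copies of $R_0$ with $\omega=w_cN_c^3$;
- $N_c$ *relays of $c$*, which are copies of $R_{h_c}$ with $\omega=2^{h_c/2}w_c$.

In a relay of $c$, the two ratios in Lemma 6 equal $1/(g_cw_c)$ and $g_c/w_c$. We have $6^{h_c}\le g_c^{31}$ and $2^{h_c/2}\le g_c^6$. Hence the relays of $c$ have at most $N_c^{312}$ elements in total. The relays of all counters after $c$ have at most $m_c^{320}$ elements in total, and their internal weights lie in $[w_{c+1},m_c^{70}w_{c+1}]$.

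The ports *available to $c$* are the outputs of its own buffers and relays, together with its *signal ports*. The signal ports are the inputs of the relays of the counters that $c$ activates, and the outputs of the relays of the counters that $c$ inhibits. Let $k_c\le m_c^{320}$ be their number.

Call the internal elements of $\mathcal M_0$ *fast*. For each $c$, introduce a set $E_c$ of $N_c$ *slow* elements of weight $w_c$. Join each element of $E_c$ to all ports available to $c$, and join each fast element to itself. Let $\mathcal M$ be the induced matroid on the slow and fast elements, and write $w(e)$ for the weight of $e$. The fast elements span $\mathcal M$. All weights are positive integers, and both the weights and the size of $\mathcal M$ are polynomial in $n$.

Let $x=(x_c)$ be an integer vector with $0\le x_c\le N_c$. A *routing* for a set $I$ of fast elements consists of disjoint sets $U_c$, each made of $x_c$ ports available to $c$, such that $I\cup\bigcup_cU_c$ is a basis of $\mathcal M_0$. We say that $c$ *occupies* the ports in $U_c$. Let $\mathcal I(x)$ be the family of sets that have a routing, and let $Z(x)$ be its weight. Then $Z(x)>0$, since every counter can occupy the outputs of its own relays.

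For a set $S$ of slow elements with $|S\cap E_c|=x_c$, the set $S\cup I$ is a basis of $\mathcal M$ exactly when $I\in\mathcal I(x)$. So the slow part of a weighted random basis has distribution
$$\mu(S)\propto Z(x)\prod_cw_c^{x_c}.$$

Call $c$ *low* if $x_c\le\theta_c$, *high* if $x_c>\theta_c+k_c$, and *full* if $x_c=N_c$. We also say that $c$ is

- *unpowered* if it has no activator or its activator is low;
- *blocked* if it is unpowered, or one of its inhibitors is high and unpowered;
- *driven* if it has an activator that is high and unpowered, and all its inhibitors are low.

The following is our key lemma. Here $\mathbf 1_c$ is the unit vector in coordinate $c$.

**Lemma 7.** *For $x_c<N_c$, let $\beta_c(x):=\kappa_cw_cZ(x+\mathbf 1_c)/Z(x)$. Uniformly in $x$:*

1. *$\beta_c(x)\le N_c^{320}$;*
2. *if $c$ is blocked, then $\beta_c(x)=O(N_c^{-2})$;*
3. *if $c$ is driven, then $\beta_c(x)\ge N_c^8$.*

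*Proof.* A set may have many routings, but it is counted only once in $Z$. We therefore compare families of sets, using two kinds of modification.

An *element move* vacates a port and adds a fast element $e$, or occupies a vacant port and removes a fast element $e$. Here $e$ belongs to the same buffer or relay as the port. The first move is always possible because the fast elements span. The second is always possible because the ports are independent. The weight is multiplied by $w(e)$ or by $1/w(e)$, respectively.

A *relay move* changes the status of the output of a relay of a counter $c'$. It replaces the part of $I$ inside that relay, in all possible ways, by a set that completes the new set of occupied ports to a basis. We use it in two cases. If no input is occupied, vacating the output has factor $g_{c'}w_{c'}$. If all inputs are occupied, occupying the output has factor $g_{c'}/w_{c'}$.

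Once the element or relay is fixed, a move sends any family to which it applies onto a family whose weight is at least the original weight times the stated factor. For relay moves, this follows from Lemma 6 by grouping sets according to their part outside the relay. Factors of moves in different summands multiply. We then sum over the possible choices of elements and relays.

*Claim A. Suppose that $a$ is low in $y$. The sets in $\mathcal I(y)$ having some routing in which $a$ occupies a signal port have weight $o(Z(y))$.*

In such a routing, a buffer of $a$ has a vacant output. Occupy it and vacate the signal port, by two element moves. The result lies in $\mathcal I(y)$, and the factor is at least $w_{a+1}/(w_aN_a^3)=N_a^2$. There are at most $N_am_a^{320}=o(N_a^2)$ choices, which proves the claim.

*Claim B. Suppose that $a$ is high and unpowered in $y$. The sets in $\mathcal I(y)$ having some routing in which an input available to $a$ is vacant have weight $o(Z(y))$.*

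Apply Claim A to the activator of $a$, if there is one. We may then assume that no routing occupies an input of a relay of $a$. Since $a$ is high, it occupies the output of one of its own relays. Vacate this output by a relay move, and occupy the vacant input by an element move. The factor is at least $g_aw_a/(m_a^{70}w_{a+1})\ge N_a^5m_a^{-70}$. There are at most $N_am_a^{320}$ choices, which proves the claim.

For the first two parts of the lemma, take $I\in\mathcal I(x+\mathbf 1_c)$, a routing for it, and a port occupied by $c$. If this is a buffer output or a signal port, vacate it by an element move. The sets handled in this way have weight at most
$$Z(x)\left(\frac{\theta_c}{w_cN_c^3}+\frac{m_c^{320}}{w_{c+1}}\right)\le\frac{2Z(x)}{w_cN_c^2}.\tag{3}$$
Otherwise the port is the output $o$ of a relay of $c$. An element move bounds the weight of these remaining sets by $N_c^{312}Z(x)/w_c$. This proves the first part.

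Suppose that $c$ is unpowered. By Claim A we may discard at most half of the weight of $\mathcal I(x+\mathbf 1_c)$ and assume that no input of a relay of $c$ is occupied. A relay move then bounds the weight of the remaining sets by $N_cZ(x)/(g_cw_c)\le N_c^{-9}Z(x)/w_c$.

Suppose instead that an inhibitor $c'$ of $c$ is high and unpowered. In the same way, we may assume that no input of a relay of $c'$ is occupied. Transfer $o$ from $c$ to $c'$. As $c'$ is high, it occupies the output of one of its own relays, which we vacate by a relay move. Since $w_c\le w_{c'}N_{c'}^6$, the remaining sets have weight at most
$$\frac{N_{c'}Z(x)}{g_{c'}w_{c'}}\le \frac{Z(x)}{w_cN_{c'}^{3}}.$$
In both cases, adding (3) proves the second part.

Finally, let $c$ be driven. By Claims A and B, at least half of the weight of $\mathcal I(x)$ comes from sets with a routing in which all inputs of the relays of $c$ are occupied and no inhibitor of $c$ occupies a signal port. Since $x_c<N_c$, one of these relays has a vacant output. Let $c$ occupy it by a relay move. This gives $Z(x+\mathbf 1_c)\ge g_cZ(x)/(2N_cw_c)$, which proves the third part. $\square$

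### 4.3. The counter process

The *counter process* is a continuous-time chain on sets of slow elements. Each present element of $E_c$ dies at rate $\kappa_c$, and each absent one is born at rate $\beta_c(x)$. It is reversible with respect to $\mu$.

The *ideal process* is obtained by suppressing all births in blocked counters. By Lemma 7 these have total rate $O(1/n)$. So the two processes can be coupled to agree up to any time $O(\log n)$ with high probability. Here and below, "with high probability" means with probability $1-o(1)$, uniformly in the starting state.

The empty set is absorbing for the ideal process. Let $\zeta$ be its hitting time, and put
$$D(t):=\max_S{\Pr}_S(\zeta>t).$$
Once all counters before $c$ are empty, $c$ has no more births. It then empties within time $2\log N_c$ with high probability. Hence $D(t)\to0$ for some $t=O(\log n)$. By the coupling and stationarity,
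$$\mu(\emptyset)\to1.\tag{4}$$

## 5. Separation of time scales

We now make a bases-exchange walk follow the counter process. Let $\Lambda=n^A$ for a large integer constant $A$. Set $L_e=\kappa_c$ for $e\in E_c$, and $L_e=\Lambda$ for fast $e$. We define a matroid $\mathcal M'$ with weights $v_e$ in two versions.

- In the *field version*, $\mathcal M'=\mathcal M$ and $v_e=w(e)$.
- In the *uniform version*, each $e$ is replaced by $L_ew(e)$ parallel copies of weight $1/L_e$. The copies inherit $L_e$ and the property of being slow or fast.

Let $\widehat{\mathcal M}$ be obtained by replacing each element $e$ of $\mathcal M'$ with a series class of $L_e$ elements, each with field $\lambda_e=L_ev_e$. In the uniform version the field is identically $1$.

A basis of $\widehat{\mathcal M}$ consists of a basis $B$ of $\mathcal M'$ and a hole in each class outside $B$. Under $\pi$, the probability of $B$ is proportional to $\prod_{e\notin B}L_e/\lambda_e$, hence to $\prod_{e\in B}v_e$. Given $B$, the holes are independent and uniform. Let $S(B)$ be the slow part of $B$. After parallel copies are identified, its law is $\mu$.

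Let $\ell_c$ be the number of elements of $\mathcal M'$ arising from $E_c$. It equals $N_c$ in the field version and $\kappa_cw_cN_c$ in the uniform version.

**Proposition 8.** *There is a choice of $A$, independent of the thresholds, for which both versions have the following properties. The rank and the size of $\widehat{\mathcal M}$ lie between $n$ and $n^{O(1)}$. For $1\le t=O(\log n)$, the continuous-time walk satisfies*
$$\Pr\big(S(B_t)\ne\emptyset\big)={\Pr}_{S(B_0)}(\zeta>t)+o(1),$$
*uniformly in the starting basis. If in addition*
$$\ell_c(\kappa_c-1)e^{-\kappa_ct}\to0\quad\text{for every }c,\tag{5}$$
*then $\hat d(t)=D(t)+o(1)$.*

*Proof.* We first deal with the holes. Suppose that the walk deletes an element of a class $e\notin B$. One of the two holes in this class is then filled, each with probability $1/2$. Equivalently, the hole is resampled uniformly at rate $L_e/2$.

If the walk deletes an element of a class $e\in B$, it fills the hole of a class $f$ for which $B-e+f$ is a basis, with probability proportional to $\lambda_f$. Thus $B_t$ is itself a reversible Markov chain, in which $e$ is deleted at rate $L_e$. Denote its generator by $\mathcal L$.

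Given the trajectory $(B_s)_{s\le t}$, the holes at time $t$ are independent. The hole of a class that has been in $B_s$ at some time is uniform. Any other hole has $\chi^2$-distance $(L_e-1)e^{-L_et}$ from uniform. Under (5) these distances sum to $o(1)$, because the fast classes contribute at most $n^{O(1)}e^{-\Lambda}$. In that case $\hat d(t)$ equals the worst-case distance of $B_t$ from stationarity, up to $o(1)$.

Next we average over the fast elements. All norms below are supremum norms or the corresponding operator norms. We write $W=n^{A_0}$, where $A_0$ is a sufficiently large integer constant that depends neither on $A$ nor on the thresholds.

Let $\mathcal F$ be the generator that deletes each fast element of $B$ at rate $1$ and adds an admissible fast element $f$ with probability proportional to $v_f$. Write
$$\mathcal L=\Lambda\mathcal F+\mathcal R.$$
After any deletion some fast element is admissible, together with all its copies. So the admissible fast elements have $\sum\lambda_f\ge\Lambda$. On the other hand, the sum of $\lambda_f$ over all slow elements of $\mathcal M'$ is $\sum_c\kappa_cw_cN_c$. Hence a slow element is added with probability at most $\Lambda^{-1}\sum_c\kappa_cw_cN_c$. Since $|B|$ is the rank of $\mathcal M$, it follows that $\|\mathcal R\|\le W$.

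Let $\Pi$ be the stationary conditional expectation given $S(B)$. For fixed $S(B)$, the operator $\mathcal F$ generates the continuous-time bases-exchange walk of a minor of $\mathcal M'$ with field $v$. For this walk, $\log(1/\pi_{\min})$ is at most the rank of $\mathcal M$ times $\log(\Lambda\sum_ew(e))$. By (2), $\|e^{s\mathcal F}-\Pi\|\le We^{-s/2}$. Therefore
$$\Gamma:=\int_0^\infty(e^{s\mathcal F}-\Pi)\,ds\quad\text{satisfies}\quad\|\Gamma\|\le2W,\qquad\mathcal F\Gamma=\Pi-I.$$

On functions of $S$, the operator $\Pi\mathcal L=\Pi\mathcal R$ is a Markov generator. It is reversible for the stationary law of $S$, which we also denote by $\mu$. Its rate for the death of a slow element $e$ is $L_e(1-O(W/\Lambda))$. By reversibility, its rate for the birth of $e$ is $L_e\mu(S+e)/\mu(S)$, with the same relative error. Exchanges of two slow elements have total rate $O(W^2/\Lambda)$.

Let $\mathcal G$ be the generator with death rates $L_e$, birth rates $L_e\mu(S+e)/\mu(S)$ and no exchanges. After parallel copies are identified, it generates the counter process. By Lemma 7, $\|\mathcal G\|\le W$. Hence $\|\Pi\mathcal R-\mathcal G\|=O(W^2/\Lambda)$ on functions of $S$.

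We compare the two semigroups by a perturbed test function, as in Kurtz (1973). For a function $\varphi$ of $S$ with $\|\varphi\|\le1$, put
$$u_s=e^{s\mathcal G}\varphi,\qquad y_s=u_s+\Lambda^{-1}\Gamma\mathcal Ru_s.$$
Since $\mathcal Fu_s=0$,
$$\mathcal Ly_s=\Pi\mathcal Ru_s+\Lambda^{-1}\mathcal R\Gamma\mathcal Ru_s=\partial_sy_s+O(W^3/\Lambda).$$
Duhamel's formula gives $\|e^{t\mathcal L}\varphi-e^{t\mathcal G}\varphi\|=O(tW^3/\Lambda)$. This is $o(1)$ if we take $A=4A_0$.

For $s=\Lambda^{-1/2}$ we also have $\|e^{s\mathcal L}-e^{s\Lambda\mathcal F}\|\le sW=o(1)$, and so $\|e^{s\mathcal L}(I-\Pi)\|=o(1)$. Consequently, on all functions of $B$,
$$\|e^{t\mathcal L}-e^{t\mathcal G}\Pi\|=o(1).$$
Together with the coupling of Section 4.3, this proves the formula for $\Pr(S(B_t)\ne\emptyset)$. It also shows that the distance of $B_t$ from stationarity agrees, up to $o(1)$, with that of the chain generated by $\mathcal G$. By (4), the latter distance is the probability of being non-empty, up to $o(1)$.

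Finally, the rank of $\widehat{\mathcal M}$ is at least $\Lambda-1$, and its size is at most $W\Lambda^2$. $\square$

## 6. Timers and coins

### 6.1. Two kinds of counters

We now work with the ideal process. Give each element of $E_c$ two independent Poisson clocks: a *death clock* of rate $\kappa_c$, and a *filling clock* of rate $N_c^8$. A ring of the filling clock makes the element present if $c$ is driven. All other births use additional independent randomness. This representation is valid by Lemma 7.

Call $c$ *released* if all counters in the chain $a(c),a(a(c)),\dots$ are low. A released counter stays released and has no further births. With high probability it empties within time $(1+o(1))\kappa_c^{-1}\log N_c$, and this estimate is attained if it starts full. We call $\kappa_c^{-1}\log N_c$ its *lifetime*.

Let $\delta>0$ be a constant for which the rates below are integers, and put $T=\delta\log n$.

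- A *timer with delay $T$* is a counter with $\kappa_c=(b-750)b^{C-c}/\delta$ and $\theta_c=m_c^{750}$.
- A *coin with delay $T$ and bias $p\in[0,1]$* is a counter that activates no other counter, with $\kappa_c=(b-3)b^{C-c}/\delta$ and $\theta_c=\lfloor m_c^3+z_nm_c^{3/2}\rfloor$. Here $|z_n|\le\log n$ and $\Phi(z_n)\to p$, where $\Phi$ is the standard normal distribution function.

Both have lifetime at most $4T$.

**Lemma 9.** *Let $c$ be a timer that is released at time $0$. Let $\sigma$ be the first time at which it is not high, and $\tau$ the first time at which it is low. For any deterministic $s\ge0$, the following hold with high probability.*

1. *We have $\tau\le T+m_c^{-2}$ and $\tau\le\sigma+1$. If $c$ starts full, then $\sigma\ge T-m_c^{-2}$.*
2. *No counter after $c$ changes during $[\sigma,\tau]$.*
3. *If a counter $c'>c$ is driven throughout $[s,\sigma)$, and $\sigma\ge s+N_{c'}^{-2}/2$, then $c'$ is full at time $\tau$.*

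*Proof.* Write $m=m_c$. The count at time $T+u$ is dominated by a binomial variable with mean $m^{750}e^{-\kappa_cu}$, with equality if $c$ starts full. At $u=\pm m^{-2}$, this mean differs from $\theta_c$ by order $m^{748}$. The standard deviation is $O(m^{375})$, and $k_c\le m^{320}$. Chebyshev's inequality gives the two bounds involving $T$.

Between $\sigma$ and $\tau$ there are at most $k_c$ deaths, each occurring at rate at least $\theta_c$. So $\mathbb E(\tau-\sigma)\le m^{-430}$. By Lemma 7, the later counters change at total rate $O(m^{321})$. This completes the first two parts.

The time $\sigma$ is determined by the starting state and the death clocks of $c$, so it is independent of the clocks of $c'$. Consider an element of $E_{c'}$ and the interval of length $N_{c'}^{-2}/2$ ending at $\sigma$. Except with probability at most $\kappa_{c'}N_{c'}^{-8}+\exp(-N_{c'}^6/2)$, one of its two clocks rings in this interval and the last such ring is a filling ring. A union bound and the second part give the third. $\square$

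**Lemma 10.** *Let $c$ be a coin that is released and full at time $0$, and let $\eta_c=m_c^{-2}$. Say that it shows **heads** if it is low at time $T-\eta_c$, and **tails** if it is high at time $T+\eta_c$. These events have probabilities $p+o(1)$ and $1-p+o(1)$. Moreover, the coin is high at time $T-1$ with high probability.*

*Proof.* Write $m=m_c$. A coin activates no counter, so $k_c\le\sum_{c'>c}N_{c'}\le2m$. At times $T\pm\eta_c$, its count is binomial with mean $m^3+O(m)$ and variance $(1+o(1))m^3$. The central limit theorem gives the two probabilities. At time $T-1$ the mean is $e^{\kappa_c}m^3$, and Chebyshev's inequality applies. $\square$

We will apply these lemmas at a bounded number of stopping times, using the strong Markov property. Their exceptional events are discarded without further mention.

### 6.2. The uniform distribution

Consider the uniform version of the following network, with $C=4$, $T_1=(b-750)\log n$ and $T_2=b^{-2}\log n$.

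| Counter | Type | Rate | Activator | Inhibitors |
|---|---|---|---|---|
| 1 | timer with delay $T_1$ | $b^3$ | none | none |
| 2 | timer with delay $T_2$ | $(b-750)b^4$ | 1 | none |
| 3 | coin with delay $T_2$ and bias $p$ | $(b-3)b^3$ | 1 | none |
| 4 | threshold $0$ | $1$ | 2 | 1, 3 |

Counters 1 and 4 have lifetime $b\log n$. Put $s_-=b+1$ and $s_+=2b-750+b^{-2}$.

**Lemma 11.** *For this network and fixed $s>0$:*

1. *if $s>s_+$, then $D(s\log n)\to0$;*
2. *if $s>s_-$, then $D(s\log n)\le p+o(1)$, and (5) holds at $t=s\log n$;*
3. *if $s<s_+$, then $D(s\log n)\ge p-o(1)$.*

*Proof.* Let $\sigma_1,\tau_1$ be the times of Lemma 9 for counter 1. Counters 2 and 3 are released at $\tau_1$. Let $\tau_2$ be the first time from $\tau_1$ onwards at which counter 2 is low. Counter 4 is released at $\tau_2$. Since $\tau_2\le T_1+T_2+1$, we have $\zeta\le(s_++o(1))\log n$. This proves the first part.

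If $\sigma_1<1$, then $\tau_1\le2$, and hence $\zeta\le(b+b^{-2}+o(1))\log n$. Suppose instead that $\sigma_1\ge1$. Counters 2 and 3 are driven on $[0,\sigma_1)$, so they are full at $\tau_1$, whatever their initial state. Counter 4 is blocked until $\sigma_1$, and it does not change during $[\sigma_1,\tau_1]$. If the coin shows tails, then counter 3 blocks counter 4 from $\tau_1$ until $\tau_2$. In that case counter 4 never has a birth, and $\zeta\le(b+o(1))\log n$. Thus $D(s_-\log n)\le p+o(1)$.

To check (5), note that $\ell_1=b^3n^{b^4}$ and $\kappa_1=b^3$. Also $\ell_2,\ell_3\le n^{6b^4}$ and $\kappa_2,\kappa_3\ge6b^3$, while $\kappa_4=1$. So (5) holds for $s>b$.

For the third part, start with counter 1 full. Then $\tau_1=T_1+o(1)$ and $\tau_2=T_1+T_2+o(1)$. If the coin shows heads, then counter 4 is driven from time $\tau_1+T_2-\eta_3$ until counter 2 stops being high. This interval has length at least $\eta_3-m_2^{-2}\ge N_4^{-2}/2$. So counter 4 is full at $\tau_2$, and $\zeta=(s_++o(1))\log n$. $\square$

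*Proof of Theorem 1.* Choose $b$ with $s_+/s_->\alpha$. Fix a grid $1=u_0<u_1<\dots<u_H=\alpha$. Put $p_0=1$, and choose $p_1,\dots,p_H\in[0,1]$ such that
$$\prod_{i=j}^H(1-p_i)=1-F(u_j)\qquad(1\le j\le H).$$
This is possible because $F$ is non-increasing.

Let $t\to\infty$. Let $\widehat{\mathcal M}_j$ be the matroid of the above network with bias $p_j$ and parameter $n_j=\lceil\exp(u_jt/s_+)\rceil$. Then $s_+\log n_j=(u_j+o(1))t$, and $s_-\log n_j<t$ for large $t$. Take the direct sum of $\widehat{\mathcal M}_0,\dots,\widehat{\mathcal M}_H$. Its continuous-time walk consists of independent walks on the summands. We claim that, for every $u>0$ outside the grid,
$$\hat d(ut)\to G(u):=1-\prod_{j:\,u_j>u}(1-p_j).\tag{6}$$

For the lower bound, consider the event that some summand has a non-empty slow part. Its stationary probability is $o(1)$ by (4). From a suitable starting basis, its probability at time $ut$ is at least $G(u)-o(1)$, by Proposition 8 and Lemma 11.

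The upper bound is trivial for $u<1$. For $u>1$, the same two results show that summand $j$ has distance at most $p_j+o(1)$ if $u_j>u$, and $o(1)$ otherwise. Coupling the summands to stationarity independently proves (6).

Let $r$ be the rank of the direct sum. By Lemma 4, $d(urt)\to G(u)$ outside the grid. By Proposition 8, once $t$ is large in terms of $H$, the logarithms of both the rank and the size are $\Theta(t)$, with constants depending only on $b$.

The function $G$ equals $F(u_j)$ on $(u_{j-1},u_j)$, and agrees with $F$ outside $[1,\alpha]$. So $G\to F$ at every continuity point of $F$ as the mesh of the grid tends to zero. All functions involved are monotone, so a diagonal choice of the grid and of $t$ gives profile $F$ at times $rt$. $\square$

### 6.3. External fields

For Theorem 5 we use many short stages, with one coin in each. A starting basis may activate several stages at once. We prevent this from prolonging the process by letting each coin inhibit all later timers.

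*Proof of Theorem 5.* It remains to realise a submultiplicative $F$. Fix a small $\varepsilon>0$ and let $K=\lceil\varepsilon^{-2}\rceil$. Put $f_0=1$, $f_j=F(j\varepsilon)$ and $p_j=f_j/f_{j-1}$, with the convention $0/0=0$. Submultiplicativity gives
$$p_{u+1}\cdots p_{u+j}\le f_j=p_1\cdots p_j\qquad(u\ge0,\ j\ge1).\tag{7}$$

Take $b=1000$ and counters $X_1,Y_1,\dots,X_K,Y_K$, in this order. *Stage $i$* consists of a timer $X_i$ and a coin $Y_i$ of bias $p_i$, both with delay
$$T_i=\frac{\log n}{K^2+i}.$$
The counters of stage 1 have no activator. For $i<K$, both $X_{i+1}$ and $Y_{i+1}$ have activator $X_i$, and the inhibitors of $X_{i+1}$ are $Y_1,\dots,Y_i$. There are no other inhibitors. We use the field version. All lifetimes are at most $4T_1$, so (5) holds for $t\ge5T_1$.

Let $\tau_0=0$, and let $\tau_i$ be the first time at which $X_1,\dots,X_i$ are all low. Stage $i$ is released at $\tau_{i-1}$. Hence
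$$\tau_i\le\tau_{i-1}+T_i+1,\qquad\tau_K\le\zeta\le\tau_K+5T_1.\tag{8}$$
Call stage $i$ *long* if $X_i$ is still high at time $\tau_{i-1}+1$. By Lemma 9, a stage that is not long has $\tau_i\le\tau_{i-1}+2$. If stage $i<K$ is long, the same lemma shows that $Y_{i+1}$ is full at $\tau_i$.

*Claim. Suppose that $Y_i$ is full at $\tau_{i-1}$. With high probability, either stage $i$ is long and $Y_i$ shows heads, or $\tau_K\le\tau_{i-1}+T_i+1$.*

Measure time from $\tau_{i-1}$. The coin $Y_i$ is high until time $T_i-1$, and it blocks all later timers while it is high. For $j>i$ we have $T_j+1<T_i-1$. So, by the binomial estimate in Lemma 9, all later timers are low at time $T_i-1$. They stay low for as long as $Y_i$ is high. If stage $i$ is not long, then all timers are low at time $T_i-1$. If $Y_i$ shows tails, then all timers are low at time $T_i+\eta_{Y_i}$. This proves the claim.

For the upper bound, take any starting state, and let $u$ be the first long stage. If there is none, then $\tau_K\le2K$. Otherwise $\tau_{u-1}\le2K$. Fix $1\le j\le K$. By (8) and repeated use of the claim, the event $\tau_K>(j+2)T_1$ requires that $u+j<K$, and that stages $u+1,\dots,u+j$ are all long and all show heads. Each of their coins is then full when it is released. Given the history up to $\tau_u$, this has probability at most $p_{u+1}\cdots p_{u+j}+o(1)$. By (7) and (8),
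$$D((j+7)T_1)\le f_j+o(1).\tag{9}$$

For the lower bound, start with $X_1$ and $Y_1$ full. Suppose that, at time $\tau_{i-1}$, the counters $X_i$ and $Y_i$ are full and $Y_1,\dots,Y_{i-1}$ are low. Then $\tau_i=\tau_{i-1}+T_i+o(1)$. If $i<K$ and $Y_i$ shows heads, then $X_{i+1}$ is driven from time $\tau_{i-1}+T_i-\eta_{Y_i}$ until $X_i$ stops being high. This interval has length at least $\eta_{Y_i}/2=N_{X_{i+1}}^{-2}/2$. By Lemma 9, our assumption then holds for stage $i+1$ as well.

So, for $j\le K$, with probability at least $p_1\cdots p_{j-1}-o(1)\ge f_j-o(1)$ we have $\zeta\ge T_1+\dots+T_j-1$. Since $T_K\ge(1-1/K)T_1$, this gives
$$D((j-2)T_1)\ge f_j-o(1)\qquad(3\le j\le K).\tag{10}$$

Let $r$ be the rank of $\widehat{\mathcal M}$ and put $t=rT_1/\varepsilon$, so that $t/r\to\infty$ as $n\to\infty$. Combining (9) and (10) with Proposition 8 and Lemma 4, we obtain, for $7\le j\le K$,
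$$d((j+8)\varepsilon t)\le F(j\varepsilon)+o(1),\qquad d((j-3)\varepsilon t)\ge F(j\varepsilon)-o(1).$$
Now let $\varepsilon\to0$, choosing $n$ so large for each $\varepsilon$ that all these errors are below $\varepsilon$ and $t/r\ge1/\varepsilon$. Since $K\varepsilon\to\infty$ and $d$ is monotone, the resulting walks have profile $F$. $\square$

## References

N. Anari, K. Liu, S. Oveis Gharan and C. Vinzant (2019). Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid. *STOC*. arXiv:1811.01816.

N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant and T.-D. Vuong (2021). Log-concave polynomials IV: approximate exchange, tight mixing times, and near-optimal sampling of forests. *STOC*. arXiv:2004.07220.

R. Basu, J. Hermon and Y. Peres (2017). Characterization of cutoff for reversible Markov chains. *Ann. Probab.* 45.

P. Brändén and J. Huh (2020). Lorentzian polynomials. *Ann. of Math.* 192.

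Y. Chen and Y. Peres (2026). Cutoff for random transpositions on Dyck paths. arXiv:2612.20487.

Y. Choe and D. G. Wagner (2006). Rayleigh matroids. *Combin. Probab. Comput.* 15.

M. Cryan, H. Guo and G. Mousa (2021). Modified log-Sobolev inequalities for strongly log-concave distributions. *Ann. Probab.* 49. arXiv:1903.06081.

J. Hermon and Y. Peres (2018). On sensitivity of mixing times and cutoff. *Electron. J. Probab.* 23. arXiv:1610.04357.

J. Huh, B. Schröter and B. Wang (2022). Correlation bounds for fields and matroids. *J. Eur. Math. Soc.* 24. arXiv:1806.02675.

T. G. Kurtz (1973). A limit theorem for perturbed operator semigroups with applications to random evolutions. *J. Funct. Anal.* 12.

H. Lacoin (2015). A product chain without cutoff. *Electron. Commun. Probab.* 20.

D. A. Levin and Y. Peres (2017). *Markov Chains and Mixing Times*, second edition. American Mathematical Society.

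J. Oxley (2011). *Matroid Theory*, second edition. Oxford University Press.

F. Pedrotti and J. Salez (2026). The local product condition implies cutoff. arXiv:2607.05345.

J. Salez (2025). Cutoff for non-negatively curved diffusions. arXiv:2501.01304.

P. D. Seymour and D. J. A. Welsh (1975). Combinatorial applications of an inequality from statistical mechanics. *Math. Proc. Cambridge Philos. Soc.* 77.

L. Teyssier (2025). Every cutoff profile is possible. arXiv:2509.23069.
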